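# Sharp Limits on Mean Reversion for Estimation and Testing in a Second-Order Jump-Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the velocity of a second-order jump-diffusion may revert before its infinitesimal moments can no longer be estimated from sampled positions. We treat a stationary model with linear drift of speed $\theta$, additive Brownian noise, and compound Poisson jumps with a regular log-concave size density. There are $n$ observations at step $\Delta\to0$, and $T=n\Delta$ tends to infinity at most polynomially in $1/\Delta$. Consistent estimation in relative error, uniformly over $1\le\theta\Delta\le\Lambda_n$, is possible if and only if $\Lambda_n=o(r_n)$, where
$$r_n=\sqrt n+T\log\Big(1+n^{-1/2}\Delta^{-5/4}\log^{-1/4}(1/\Delta)\Big).$$
We also find the exact asymptotic power envelope for testing first order against second order in three sampling regimes. It is Gaussian, then Poisson, then Gaussian again. The estimators and tests that attain these bounds do not use the law of the noise.

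## 1 Introduction

Jump-diffusions describe prices and particle motions in two ways. In a first-order model, the observed process itself has Brownian and jump components. In a second-order model, they act on a hidden velocity $X$, and one observes its integral:
$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_{t-})\,dt+\sigma_X(X_{t-})\,dW_t+\int c(X_{t-},z)\,\tilde p(dt,dz).\tag{1.1}$$
Here $\tilde p$ is a compensated Poisson measure with Lévy density $f$. Nicolau [11] estimated the continuous version of (1.1) from the proxies $\widetilde X_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$. Song and Wang [14] used these proxies to build Gamma kernel local linear estimators of $\mu(x)$ and $M(x)=\sigma_X^2(x)+\int c^2(x,z)f(z)\,dz$.

We ask how far consistency can be extended towards fast mean reversion. Consider the stationary submodel
$$dY_t=X_t\,dt,\qquad dX_t=-\theta X_t\,dt+\theta\,dL_t,\tag{1.2}$$
where $L$ is a Lévy process. Then $\mu(x)=\theta(EL_1-x)$ and $M(x)=\theta^2\operatorname{Var}L_1$. The factor $\theta$ in the noise keeps the long-run variance of $Y$ fixed.

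There are three reasons to let $\theta$ grow. First, Assumption 2 of [14] requires the $\rho$-mixing coefficients at the lags $i\Delta$ to have sum $O(\Delta^{-\beta})$ for some $\beta<1/2$. In (1.2) that sum is at least $1/(e^{\theta\Delta}-1)$, so the assumption forces $\theta\to\infty$. Second, the drift regression in [14] rests on the conditional mean
$$E\Big[\frac{\widetilde X_{i+1}-\widetilde X_i}{\Delta}\,\Big|\,\mathscr F_{(i-1)\Delta}\Big]=\Big(\frac{1-e^{-\theta\Delta}}{\theta\Delta}\Big)^2\mu(X_{(i-1)\Delta}),\tag{1.3}$$
which approximates the drift only if $\theta\Delta\to0$. Third, the limit $\theta=\infty$ is the first-order model $dY=dL$, so the same question governs whether data can tell the two orders apart.

Integrated diffusions with fixed coefficients have been studied by Gloter [6] and Ditlevsen and Sørensen [3] parametrically, and by Comte, Genon-Catalot and Rozenholc [2] nonparametrically. Gloter and Gobet [7] obtained an information bound for the diffusion coefficient. For the passage to a first-order limit under Lévy noise, see Hintze and Pavlyukevich [8] and Liu, Jiang and Wang [9]. Estimating a speed of price adjustment from autocorrelations is classical; see Theobald and Yallup [15]. Gradual jumps were noted by Barndorff-Nielsen et al. [1]. The closest model known to us is that of Rasmussen [13], who examined jump tests when prices absorb jumps gradually. We know of no earlier information bound for a Lévy-driven model (1.2) with $\theta\Delta\to\infty$.

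Under the assumptions of Section 2, we show that the exact limit in (1.2) is $\theta\Delta=o(r_n)$. Without jumps, nothing beyond order $\sqrt n$ is possible. Jumps raise the limit by a factor of up to $(\Delta\log(1/\Delta))^{-1/4}$, because a jump just before a sampling time is split between two returns. The lower bounds apply to every class containing (1.2). Attainment is proved within (1.2).

Section 2 gives the assumptions, estimators and tests. Section 3 states the results, and Section 4 relates them to the numerical work in [14]. Section 5 is the conclusion, and Section 6 contains the proofs.

## 2 Split-Jump Estimators and Assumptions

**Assumption 1.** $L_t$ is the sum of $bt+\sigma W_t$, with $\sigma>0$, and an independent compound Poisson process of rate $\lambda>0$. The jump size $Z$ has a positive log-concave density $g$ on $\mathbb R$, and $|(\log g)'(z)|\le C(1+|z|)$ almost everywhere.

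**Remark 1.** This covers the normal jumps simulated in [14], as well as Laplace and logistic jumps. Unless stated otherwise, the law of $L$ is fixed while $\theta$ varies with $n$.

**Assumption 2.** $\Delta\to0$, $T=n\Delta\to\infty$, and $T\le\Delta^{-C}$ for some $C$.

The data are the returns $R_i=Y_{i\Delta}-Y_{(i-1)\Delta}$, $1\le i\le n$. Put
$$\delta=\frac1{\theta\Delta},\qquad \ell=\log\frac1\Delta,\qquad w=\sigma\sqrt{3\Delta\ell},\qquad A=n\Delta^{5/2}\ell^{1/2},$$
$$q_n=T\log(1+A^{-1/2}),\qquad r_n=\sqrt n+q_n.$$
Let $P_\delta$ be the law of the returns, with $P_0$ the law under $dY=dL$. A return has variance $\Delta\gamma(\delta)\operatorname{Var}L_1$ and lag-one correlation $\rho(\delta)$, where
$$\gamma(\delta)=1-\delta(1-e^{-1/\delta}),\qquad \rho(\delta)=\frac{\delta(1-e^{-1/\delta})^2}{2\gamma(\delta)}.$$

We reserve $n_0=\lfloor\sqrt n\rfloor$ returns for the pilot estimates
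$$\hat\sigma=\sqrt{\frac{\pi}{2\Delta}}\;\frac1{n_0}\sum_{i=1}^{n_0}|R_i|,\qquad \hat w=\hat\sigma\sqrt{3\Delta\ell}.$$
In the statistics below, unmarked sums and averages (bars) run over $n_0+2\le i\le n-1$. A ratio with denominator zero is set to zero.

The first estimator uses autocorrelation. Project $\sin\big(\frac\pi2\,\overline{\operatorname{sgn}(R_iR_{i+1})}\big)$ onto $[0,\rho(1)]$ and apply $\rho^{-1}$. Call the result $\hat\delta_1$.

The second uses split jumps. Informally, a positive jump passes a remainder $v$ to the next return with density about $\delta/v$. Below $w$, Brownian noise hides this remainder. Above $w$, it competes with ordinary small jumps, whose density is about $\lambda\Delta g(0)$. This suggests the weights
$$\phi(y)=1\{y>\Delta^{1/4}\},\qquad \psi(y)=\frac{1+T\Delta\hat w}{1+T\Delta y}\,1\{\hat w<y\le\Delta^{1/4}\},\qquad I=\int\psi(y)\frac{dy}y.$$
Define
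$$F_i=\sum_\pm\phi(\pm R_i)\psi(\pm R_{i+1}),\qquad \hat C=\sum_\pm\sum_i\big\{\phi(\pm R_i)-\overline{\phi(\pm R_i)}\big\}\psi(\pm R_{i+1}),$$
$$N=\sum_i1\{|R_i|>\Delta^{1/4}\},\qquad \hat\delta_2=\frac{\hat C}{NI}.$$

Take $\hat\delta_1$ if $n\Delta^2\ell^2\le1$ or $\hat\delta_1>\sqrt\Delta$, and take $\hat\delta_2$ otherwise. Let $\hat\delta$ be the projection of this value onto $[1/n,1]$, and set
$$\hat\mu_n(x)=\frac{(Y_T-Y_0)/T-x}{\Delta\hat\delta},\qquad \hat M_n=\frac{\sum_{i=1}^nR_i^2}{T\gamma(\hat\delta)(\Delta\hat\delta)^2}.\tag{2.1}$$

We use three tests of $\delta=0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

- **Test 1** rejects if $\sqrt n\sum R_i^*R_{i+1}^*>z_\alpha\sum (R_i^*)^2$, where $R_i^*=R_i1\{|R_i|\le2\hat w\}$.
- **Test 2**, for $A<1$, rejects if some $i\ge n_0+2$ has $|R_i|>\Delta^{1/4}$ and $\hat w<|R_{i+1}|\le y_n$, where $y_n=1/(T\Delta\log(1/A))$. Otherwise it rejects with probability $\alpha$.
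- **Test 3** rejects if $\hat C>z_\alpha(\sum F_i^2)^{1/2}$.

**Remark 2.** Separating jumps by a threshold is due to Mancini [10]. The level $w$ is the leading term of the optimal jump-classification threshold of Figueroa-López and Nisen [4].

## 3 Large sample properties

Write $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold in model (1.2). Let $\Lambda_n\ge1$ and $x\ne EL_1$.*

*(i) If $\Lambda_n/r_n\to0$, then for every $\eta>0$,*
$$\sup_{1\le\theta\Delta\le\Lambda_n}P_\delta\Big(\Big|\frac{\hat\mu_n(x)}{\mu(x)}-1\Big|+\Big|\frac{\hat M_n}{M(x)}-1\Big|>\eta\Big)\to0.$$

*(ii) If $\limsup\Lambda_n/r_n>0$, then for some $\eta>0$,*
$$\limsup_n\ \inf_{\tilde\mu}\ \sup_{1\le\theta\Delta\le\Lambda_n}P_\delta\Big(\Big|\frac{\tilde\mu}{\mu(x)}-1\Big|>\eta\Big)\ge\frac14.$$
*The infimum is over all estimators, including those that know the law of $L$. The same holds for $M(x)$.*

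*(iii) If $\theta\Delta/r_n\to\infty$, then $\|P_\delta-P_0\|\to0$.*

A sequence of tests has *asymptotic level $\alpha$* if, under $\delta=0$ and along every sequence of volatilities $\sigma_n\to\sigma$, its rejection probability has upper limit at most $\alpha$.

**Theorem 2.** *Let Assumptions 1 and 2 hold in model (1.2). Fix $0<\alpha<1$ and $\tau>0$, and consider one of the following regimes.*

| Regime | Sampling condition | Scale $d_n$ | Envelope |
|---|---|---|---|
| 1 | $n\Delta^2\ell^2\to0$ | $2/\sqrt n$ | $\Phi(\tau-z_\alpha)$ |
| 2 | $n\Delta^2\ell^2\to\infty$ and $A\to0$ | $1/(\lambda T\log(1/A))$ | $1-(1-\alpha)e^{-\tau}$ |
| 3 | $A\to\infty$ | $\sqrt{g(0)w/n}$ | $\Phi(\tau-z_\alpha)$ |

*(i) For every sequence of tests of asymptotic level $\alpha$, the upper limit of the power at $\delta=\tau d_n$ is at most the envelope.*

*(ii) In Regime $j$, Test $j$ has asymptotic level $\alpha$, and its power at $\delta=\tau d_n$ converges to the envelope. In Regime 3, also $(\hat\delta_2-\delta)/d_n\stackrel d\to N(0,1)$ at this $\delta$.*

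**Remark 3.** The three regimes cover every design $T\asymp\Delta^{-\kappa}$ with $\kappa>0$. For these designs,
$$r_n\asymp\begin{cases}\sqrt n,&\kappa<1,\\ T\ell,&1\le\kappa<3/2,\\ \sqrt n\,(\Delta\ell)^{-1/4},&\kappa\ge3/2.\end{cases}$$
Assumption 5 of [14] implies Regime 1, and the other two arise for longer spans. In Regime 3 the jumps supply asymptotically all the information, yet $d_n$ does not depend on their rate $\lambda$.

**Remark 4.** Observing the velocity instead would be much worse. For $\theta\Delta\ge1$, its transition laws from $x$ and $x'$ are at distance at most $Ce^{-\theta\Delta}|x-x'|/\sqrt\theta$, because of their Gaussian component. Since $\operatorname{Var}X_0=O(\theta)$, the sample $(X_{i\Delta})_{i\le n}$ is within $Cne^{-\theta\Delta}$ of an independent sample. The process $X_{2t}$ has the same marginal law, with speed $2\theta$ and noise $L_{2t}/2$. So when the law of $L$ is unknown, sampled velocities fail once $\theta\Delta-\log n\to\infty$.

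## 4 Implications for Simulation and Empirical Analysis

We report no new simulations or data, but two exact calculations bear on those of [14].

The drift simulated there is $1-10x$, and the coarsest design has $T=100$ and $n=500$. Thus $\theta\Delta=2$. Identity (1.3) uses only the linearity of the drift, and its factor is then about $0.19$. In the additive-noise model, Theorem 1 shows that such a loss comes from the method and can be avoided.

For the stock index, [14] finds a stationary proxy, significant jumps and a decreasing linear drift estimate. The first-order model shares these features. If $\delta=0$, the proxies are independent and identically distributed, and
$$E\big[(\widetilde X_{i+1}-\widetilde X_i)/\Delta\mid\widetilde X_i=x\big]=(EL_1-x)/\Delta.$$
Such findings therefore do not determine the order of the model. Tests 1–3 address that question within (1.2).

## 5 Conclusion

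In the linear model under Assumptions 1 and 2, consistent estimation of both infinitesimal moments extends to $\theta\Delta=o(r_n)$ and no further. On short spans the limit is set by autocorrelation. On intermediate spans it is set by the appearance of a single split jump, and on long spans by the excess of split jumps over ordinary small jumps. We have not proved attainment for nonlinear coefficients or for jumps of infinite activity.

## 6 Proofs

The positive constants $c,C$ do not depend on $n$ or $\delta$. Assumption 2 gives $\log n\asymp\ell$. We often use $T\Delta w=\sqrt3\,\sigma A$ and
$$\frac T{1+\sqrt A}\le q_n\le CT\ell,\qquad \frac{q_n}{\sqrt n}\ge c\min\big\{(n\Delta^2\ell^2)^{1/2},\Delta^{-1/9}\big\}.\tag{6.1}$$
For the last bound, use $q_n\ge T\ell/8$ if $A\le\Delta^{1/4}$. Otherwise use the first bound and $T/\sqrt A=\sqrt n(\Delta\ell)^{-1/4}$.

Write $\chi^2(p',p)=\int(p'-p)^2/p$. We use four standard facts.

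- **(F1)** If $\Sigma,\Sigma'\ge\mathrm{Id}/2$, then $\|N(m,\Sigma)-N(m',\Sigma')\|\le C(|m-m'|+|\Sigma-\Sigma'|_F)$, where $|\cdot|_F$ is the Frobenius norm.
- **(F2)** Product laws satisfy $\|\otimes p_i'-\otimes p_i\|^2\le\sum\chi^2(p_i',p_i)$. Poisson processes with intensities $m',m$ are at distance at most $\min\{\int|m'-m|,\chi(m',m)\}$.
- **(F3)** Square-integrable functions of two jointly normal variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value [5].
- **(F4)** Standardized row sums of a 2-dependent array are asymptotically standard normal if Lindeberg's condition holds and the sum of the variances is at most a constant times the variance of the sum [12].

### 6.1 Consequences of Assumption 1

The density $g$ has exponentially bounded tails, is bounded and Lipschitz, and satisfies $g(z)\ge ce^{-Cz^2}$. Concavity of $\log g$ gives
$$g(u+v)g(0)\le g(u)g(v)\qquad(uv\ge0).\tag{6.2}$$
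In particular $g(z)\le Cg(sz)$ for $0<s\le1$. The density $g_s$ of $sZ$ therefore satisfies
$$\int\frac{(\partial_sg_s)^2}{g}=s^{-3}\int\frac{(g(z)+zg'(z))^2}{g(sz)}\,dz\le Cs^{-3}.$$
Minkowski's inequality gives $\chi(g_s,g)\le C(s^{-1/2}-1)$. Let $g^\delta$ be the density of $Z(1-e^{-\xi})$, with $\xi$ independent of $Z$ and uniform on $(0,1/\delta)$. A second use of Minkowski's inequality gives
$$\chi(g^\delta,g)\le C\delta\int_0^\infty\big\{(1-e^{-\xi})^{-1/2}-1\big\}\,d\xi\le C\delta.\tag{6.3}$$

### 6.2 Some Technical Lemmas with Proofs

Solving (1.2) gives $R_i=\int H_i\,dL$, with
$$H_i(s)=e^{-\theta((i-1)\Delta-s)_+}-e^{-\theta(i\Delta-s)_+}.$$
These functions satisfy $H_i\ge0$, $\sum_iH_i\le1$ and $\int H_i=\Delta$. Write $R=G+J$, where the Gaussian part $G$, with entries of mean $b\Delta$, is independent of the jump part $J$. A superscript indicates the value of $\delta$ when needed. Interval $i$ means $((i-1)\Delta,i\Delta]$.

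**Lemma 1.** *Uniformly in $0<\delta\le2\sqrt\Delta$, a change of $o(1)$ in total variation gives a model with the following properties.*

*(a) The returns are stationary and 1-dependent.*

*(b) The covariance matrix of $G$ is $\sigma^2\Delta\{(1-\delta)\mathrm{Id}+\delta B/2\}$, up to entries $O(\Delta e^{-1/\delta})$, where $B_{ij}=1\{|i-j|=1\}$.*

*(c) Each jump in interval $i$ contributes $u=Z(1-e^{-\xi})$ to $R_i$ and the remainder $v=Ze^{-\xi}$ to $R_{i+1}$. The pair $(u,v)$ has density*
$$\frac{\delta\,g(u+v)}{|v|}\,1\{uv>0,\ |v|>e^{-1/\delta}|u+v|\}.\tag{6.4}$$

**Proof.** Keep $H_i$ on interval $i$. Replace it by $e^{-\theta((i-1)\Delta-s)}$ on interval $i-1$, and by zero elsewhere. Property (a) is immediate, (b) follows by integration, and (c) by a change of variables.

The change in $H_i$ has $L^1$ norm $O(\Delta e^{-1/\delta})$ and preserves $\int H_i$. So the covariances of $G$ change by $O(\Delta e^{-1/\delta})$, and $J$ changes by $O(Te^{-1/\delta})$ in expected norm. Since $e^{-1/\delta}$ is smaller than every power of $1/n$, (F1) applied conditionally on the jumps completes the proof. ∎

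We use this modified model whenever $\delta\le2\sqrt\Delta$.

The next lemma is the main step of the lower bounds. Revealing all jumps to the observer would lose too much, since ordinary jumps are what conceal the remainders. We instead assign all remainders to one population of jumps and reveal that population. A second population stays mixed with the remainders.

Fix $0<\varepsilon\le1/2$ and put $w'=(1-\varepsilon)w$. Let $a(u)=\varepsilon$ for $|u|\le\varepsilon^2$, and $a(u)=1-\varepsilon$ otherwise. Define a law $\Pi_\delta$ as follows. In each interval $0,\dots,n$, observe an independent Poisson process of *parents* $u\in\mathbb R$, with intensity $\lambda\Delta a(u)g(u)$. Let $S_i^\pm$ be the sum of $1/a(u)$ over the parents in interval $i-1$ with $\pm u>0$. Given the parents, observe independent Poisson processes $\mathcal N_1,\dots,\mathcal N_n$ with intensities $m(1+\delta h_i)$, where
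$$m(v)=\lambda\Delta(1-a(v))g(v),\qquad m(v)h_i(v)=S_i^{\operatorname{sgn}v}\,\frac{g(v)}{g(0)|v|}\,1\{|v|>w'\}.\tag{6.5}$$

**Lemma 2.** *Let $Q_\delta$ be the law of $G^0+J^\delta$. There are Markov kernels $\mathcal K_n$, not depending on $\delta$, such that for every fixed $K$,*
$$\sup_{0\le\delta\le K/r_n}\|Q_\delta-\mathcal K_n\Pi_\delta\|\to0.$$

**Proof.** Take $b=0$ without loss of generality. Constants may depend on $K$ and $\varepsilon$. Note that $T\delta^2\le K^2\Delta$. For $\delta>0$ we make a sequence of changes, and the cost of a change is its effect in total variation.

*Step 1: restore the marginal law of $u$.* Set remainders with $|v|\le n^{-2}$ to zero. By (F1) this costs $O(Tn^{-2}\Delta^{-1/2})=o(1)$. Write the part of (6.4) on $|v|>n^{-2}$ as $g(u)\nu_u(v)$. By (6.2),
$$\nu_u(v)\le\frac{\delta g(v)}{g(0)|v|},\qquad |\nu_u|:=\int\nu_u\le C\delta\ell\to0.$$
Jumps with $v=0$ now have density $g^\delta(u)-g(u)|\nu_u|$. Replace it by $g(u)(1-|\nu_u|)$. By (6.3) and (F2), the cost is $O(\sqrt T\delta)=o(1)$.

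*Step 2: split the jumps.* The resulting marked Poisson process is the superposition of two independent ones. The first has intensity $m$ in each interval and produces no remainders. The second consists of the parents. A parent $u$ produces one remainder with sub-probability density $\nu_u/a(u)$, and otherwise none.

Replace the output of each parent by a Poisson process with intensity $\nu_u/a(u)$. This costs at most $(|\nu_u|/a(u))^2$ per parent, hence $O(T\delta^2\ell^2)=o(1)$ in all.

*Step 3: delete the remainders with $|v|\le w'$.* The intensity $m$ dominates $c\Delta$ times a fixed centred normal density. In each interval, keep this portion of the first population together with the Brownian increment, and let $p$ be the density of their sum. Then
$$p=\pi_0\varphi_0+p_1,\qquad p_1=\sum_{k\ge1}\pi_k\varphi_k,$$
where the $\pi_k$ are Poisson$(c\Delta)$ probabilities and $\varphi_k$ is the $N(0,\sigma^2\Delta+ks^2)$ density for a fixed $s>0$.

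Put $D(v)=\chi(p(\cdot-v),p)$, an even function. Convolution decreases $\chi$, so $D(v)^2\le e^{v^2/(\sigma^2\Delta)}-1$. Hence
$$D(v)\le C|v|/\sqrt\Delta\qquad(|v|\le\sqrt\Delta).\tag{6.6}$$

Now let $0\le v\le w'$. The ratio $\varphi_0(y-v)/\varphi_0(y)$ is nondecreasing in $y$. For small $\Delta$, the ratio $\varphi_0(y-v)/\varphi_1(y)$ decreases on $y\ge w$. Use $p\ge c\varphi_0$ on $y\le w$ and $p\ge c\Delta\varphi_1$ on $y\ge w$. Since $\varphi_0(w)\asymp\Delta$ and $\varphi_1(w)\asymp1$,
$$\sup_y\frac{\varphi_0(y-v)}{p(y)}\le\frac{C\varphi_0(w-v)}\Delta\le C\Delta^{-3(1-\varepsilon^2)/2}.$$
By Cauchy–Schwarz, $\int p_1(y-v)^2/p_1(y)\,dy\le\sum_{k\ge1}\pi_ke^{v^2/s^2}\le C$. Therefore
$$D(v)\le C\Delta^{-3(1-\varepsilon^2)/4}\qquad(|v|\le w').\tag{6.7}$$

Fix $z\le w'$. Condition on the parents, the remainders with $|v|>z$, and the unused portion of the first population. Let $k_i$ be the number of parents in interval $i-1$, so that $E\sum k_i^2\le CT$. The remainders with $|v|\le z$ entering interval $i$ have intensity at most $Ck_i\delta/|v|$ and total mass at most $Ck_i\delta\ell$.

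Discard these remainders whenever two or more enter the same interval. This costs $O(T\delta^2\ell^2)$. Up to a known shift, the conditional density $p_i'$ of the $i$th return is then a mixture of translates of $p$. Minkowski's inequality gives $\chi(p_i',p)\le Ck_i\delta\int_0^zD(v)\,dv/v$. The returns are conditionally independent. By (F2), deleting all remainders with $|v|\le z$ thus costs at most
$$C\sqrt T\,\delta\int_0^zD(v)\frac{dv}v+o(1).\tag{6.8}$$

If $A\ge\Delta^{\varepsilon^2}$, take $z=w'$. By (6.1), $T\delta\le K(1+\sqrt A)$. Also $\sqrt T\delta\Delta^{-3/4}=T\delta\,\ell^{1/4}A^{-1/2}$. So (6.6) and (6.7) bound (6.8) by
$$C(1+A^{-1/2})\ell^2\Delta^{3\varepsilon^2/4}+o(1)\to0.$$

If $A<\Delta^{\varepsilon^2}$, then $T\delta\le C/\ell$. Take $z=\sqrt\Delta$, for which (6.8) is $o(1)$ by (6.6). The expected number of remainders with $\sqrt\Delta<|v|\le w'$ is $O(T\delta\log\ell)=o(1)$, so they can be deleted too.

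*Step 4: construct the kernel.* On $|v|>w'$, drop the restriction $|v|>e^{-1/\delta}|u+v|$. This adds $O(Te^{-1/\delta}/w')=o(1)$ points in expectation. Given the parents, the remainders entering interval $i$ now have intensity $\delta\vartheta_imh_i$, where $\vartheta_i(v)$ does not depend on $\delta$. By (6.2), $0\le\vartheta_i\le1$.

Starting from $\Pi_\delta$, retain each point $v$ of $\mathcal N_i$ with probability $\vartheta_i(v)$, and add an independent Poisson process of intensity $(1-\vartheta_i)m$. The result has intensity $m+\delta\vartheta_imh_i$. Sum its points, the parents in interval $i$, and an independent Brownian increment. This defines $\mathcal K_n$ and reproduces the changed law. For $\delta=0$ it reproduces $Q_0$ exactly. ∎

**Lemma 3.** *For fixed $K$, uniformly in $0\le\delta,\delta'\le K/r_n$,*
$$\|\mathcal L(G^\delta)-\mathcal L(G^{\delta'})\|\le C\sqrt n\,|\delta-\delta'|+o(1),\tag{6.9}$$
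$$\|\mathcal L(G^\delta+J^\delta)-\mathcal L(G^\delta+J^{\delta'})\|\le Cq_n|\delta-\delta'|+o(1).\tag{6.10}$$
*Consequently $\|P_\delta-P_{\delta'}\|\le Cr_n|\delta-\delta'|+o(1)$.*

**Proof.** Lemma 1 and (F1) give (6.9). Put $z_n=w'(1+1/A)$. From (6.5),
$$E\sum_i\int_{|v|\le z_n}h_im\le CT\log(1+1/A),\qquad E\sum_i\int_{|v|>z_n}h_i^2m\le\frac{CT}{\Delta z_n}\le\frac{CT^2}{1+A}.\tag{6.11}$$
Conditionally on the parents, apply the two Poisson bounds in (F2) on these two ranges. With (6.1), this gives $\|\Pi_\delta-\Pi_{\delta'}\|\le Cq_n|\delta-\delta'|$. Lemma 2 transfers the bound to $Q_\delta$ and $Q_{\delta'}$, up to $o(1)$.

For large $n$, $G^\delta$ is the sum of two independent Gaussian vectors, one of which has independent entries of variance $\sigma^2\Delta/2$. Apply the preceding bound with $\sigma^2/2$ in place of $\sigma^2$, and then add the other vector. This proves (6.10). The last claim follows from the triangle inequality. ∎

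We turn to the upper bounds. For $\delta\le2\sqrt\Delta$ we have $E|J_i|\le C\Delta$ and $\operatorname{Var}|R_i|\le C\Delta$, so $\hat\sigma=\sigma+O_P(\Delta^{1/4})$. By Lemma 1(a), we may condition on a value with $|\hat\sigma-\sigma|\le\Delta^{1/5}$ without changing the law of $(R_i)_{i\ge n_0+2}$. We do so from now on. Then $P(|G_i|>\hat w)\le C\Delta^{3/2}$.

The weight $\psi$ is at least $1/2$ between $\hat w$ and $\min\{\Delta^{1/4},2\hat w+1/(T\Delta)\}$. This fact and direct integration give
$$\int\psi^2\frac{dy}y\ge c,\qquad \int\psi^2\ge cw,\qquad T\Delta\int\psi^2\le C(1+A),\qquad TI\ge cq_n\sqrt{1+A}.\tag{6.12}$$
The last bound uses $I\ge c\log(2+1/A)$. If $A\to\infty$, then $I\to1$ and $\int\psi^2\sim w$.

**Lemma 4.** *Put $s_n^2=nEF_i^2$. Uniformly in $0\le\delta\le2\sqrt\Delta$, and locally uniformly in $\sigma$,*
$$\hat C=(1+o(1))\lambda T\delta I+\sum(F_i-EF_i)+o_P(s_n),$$
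$$\operatorname{Var}\sum F_i\sim s_n^2=(1+o(1))\lambda^2g(0)T\Delta\int\psi^2+O(T\delta I),$$
*and $N/(\lambda T)\to1$ in probability.*

**Proof.** *Marginal moments.* Let $u_i,v_i$ be the totals of the two parts of the jumps in interval $i$, so that $J_i=u_i+v_{i-1}$. Shifting $G_i$ by $v$ changes its law by at most $\omega(v)=\min(1,C|v|/\sqrt\Delta)$. The function $\omega$ is subadditive, and
$$E\omega(Ze^{-\xi})\le C\delta\ell.\tag{6.13}$$
Hence the law of $R_i$ is within $C\Delta\delta\ell$ of that of $G_i+u_i+v_i$. On the event of at least one jump, the latter variable has sub-probability density $\lambda\Delta(g+o(1))$, both uniformly and in $L^1$. With (6.12) we obtain $P(|R_i|>\hat w)\le C\Delta$ and
$$E\phi(\pm R_i)\sim\lambda\Delta P(\pm Z>0),\qquad E\psi^2(\pm R_i)=(1+o(1))\lambda g(0)\Delta\int\psi^2+O(\Delta\delta\ell).\tag{6.14}$$
The claim about $N$ follows from Chebyshev's inequality.

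*Covariances.* For $\zeta=\psi$ or $\psi^2$, we show that
$$\operatorname{Cov}\big(\phi(\pm R_i),\zeta(\pm R_{i+1})\big)=(1+o(1))\lambda\Delta\delta\,P(\pm Z>0)\int\zeta(y)\frac{dy}y.\tag{6.15}$$
It suffices to treat the plus sign and $\delta>0$. By (F3) and (6.14), the expected conditional covariance given the jumps is $O(\delta(\Delta\cdot\Delta^{5/4})^{1/2})=o(\Delta\delta)$. The covariance of the conditional means equals $E[\tilde\phi(u_i)\tilde\zeta(v_i)]$, where
$$\tilde\phi(u)=E\phi(u+v_{i-1}+G_i)-E\phi(R_i),\qquad \tilde\zeta(v)=E\zeta(v+u_{i+1}+G_{i+1})-E\zeta(u_{i+1}+G_{i+1}).$$
Writing $\zeta_0(v)=E\zeta(v+G_i)$, we have
$$|\tilde\zeta|\le\omega,\qquad \tilde\zeta(v)=\zeta_0(v)-\zeta_0(0)+O(\Delta\omega(v)),\qquad \tilde\phi(u)=P(u+G_i>\Delta^{1/4})+O(\Delta).$$
An interval with no jump contributes zero. By (6.13), intervals with several jumps, single negative jumps, and the displayed error terms contribute $O(\Delta^2\delta\ell)$ in all. By (6.4), what remains is
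$$\lambda\Delta e^{-\lambda\Delta}\delta\int_0^\infty\{\zeta_0(v)-\zeta_0(0)\}\,k(v)\frac{dv}v,\qquad k(v)=\int_0^{v(e^{1/\delta}-1)}P(u+G_i>\Delta^{1/4})\,g(u+v)\,du.$$

Here $k(v)\le P(Z>v)$, and $k(v)\to P(Z>0)$ uniformly on $U=[w/2,2\Delta^{1/4}]$. Outside $U$, Gaussian tails give $|\zeta_0(v)-\zeta_0(0)|\le\min\{\omega(v),\Delta^{1/3}\}$, so that part of the integral is $O(\Delta^{1/3}\ell)$. On $U$, the term $\zeta_0(0)=O(\Delta^{3/2})$ is negligible, and
$$\int_U\zeta_0(v)\frac{dv}v=\int\zeta(y)\,E\frac{1\{y-G_i\in U\}}{y-G_i}\,dy\sim\int\zeta(y)\frac{dy}y.$$
The last step holds because $E|G_i|/w\to0$ and $|y/(y-G_i)-1|\le2|G_i|/w$ on the indicated event. The right side is bounded below by (6.12), so (6.15) follows.

*Assembly.* Since $F_i^2=\sum_\pm\phi(\pm R_i)\psi^2(\pm R_{i+1})$, equations (6.14) and (6.15) give the formula for $s_n^2$. They also give $s_n^2\ge cTE\psi^2(\pm R_i)$.

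The $F_i$ are 2-dependent, and $F_iF_{i+1}=0$. Both $EF_iF_{i+2}$ and $(EF_i)^2$ are at most $C\Delta EF_i$; for the first, use that $R_{i+3}$ is independent of $F_i$. Nonzero values of $F_i$ exceed $\Delta^{1/4}$, so $\Delta EF_i=o(EF_i^2)$. Thus $\operatorname{Var}\sum F_i\sim s_n^2$.

Finally, for either sign, $(E\psi)^2\le C\Delta E\psi^2$ by Cauchy–Schwarz. Hence
$$n(\bar\phi\,\bar\psi-E\phi\,E\psi)=O_P\big(\sqrt T\,E\psi+\Delta\sqrt{nE\psi^2}\big)=O_P(\sqrt\Delta\,s_n).$$
Together with (6.15), this gives the expansion of $\hat C$. ∎

### 6.3 The proof of Theorem 1

Part (iii) follows from Lemma 3.

For (ii), pass to a subsequence on which $\Lambda_n\ge r_n/K$ for some $K$. Take $\delta=K/r_n$ and $\delta'=(K+c)/r_n$. For small fixed $c$, Lemma 3 gives $\|P_\delta-P_{\delta'}\|\le1/2$ eventually. The two values of $\mu(x)$ have a fixed ratio different from one, as do the two values of $M(x)$. For small $\eta$, the two events of relative error at most $\eta$ are disjoint. The two error probabilities therefore sum to at least $1/2$.

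For (i), it suffices to take an arbitrary sequence $\delta\le1$ with $\delta r_n\to\infty$, and to pass to subsequences where needed. We first show that
$$\hat\delta_1-\delta=O_P(n^{-1/2}+\Delta\ell).\tag{6.16}$$
We have $\gamma(\delta)\ge e^{-1}$ and $H_i(s)\le e^{-(i-1-s/\Delta)_+}1\{s\le i\Delta\}$. Therefore
$$P(\operatorname{sgn}R_i\ne\operatorname{sgn}G_i)\le\lambda\int E\min\{1,C|Z|H_i(s)/\sqrt\Delta\}\,ds\le C\Delta\ell.$$
The average of $\operatorname{sgn}(G_iG_{i+1})$ has variance $O(1/n)$, by (F3) and the Markov property of the Gaussian part of $X$. Its mean is $(2/\pi)\arcsin\rho(\delta)+O(\Delta)$, since it is a smooth even function of the standardized mean of $G_i$, which is $O(\sqrt\Delta)$.

With $z=1/\delta$, the inequality $\rho'(\delta)>0$ reduces to $z<\sinh z$. Also $\rho'(0)=1/2$. So $\rho^{-1}$ is Lipschitz on $[0,\rho(1)]$, and (6.16) follows.

If $n\Delta^2\ell^2\le1$, then $r_n\asymp\sqrt n$ and $\Delta\ell\le n^{-1/2}$. Hence $\hat\delta_1/\delta\to1$ in probability.

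If $n\Delta^2\ell^2>1$, then $r_n\asymp q_n$ by (6.1), and the error in (6.16) is $O_P(\Delta\ell)$. So $\hat\delta_1/\delta\to1$ in probability when $\delta\ge\sqrt\Delta/2$. When $\delta\le2\sqrt\Delta$, Lemma 4 and (6.12) give
$$\frac{s_n}{T\delta I}\le\frac C{\delta q_n}+\frac C{\sqrt{\delta q_n}}\to0,$$
so $\hat\delta_2/\delta\to1$ in probability. Outside the overlap of these two ranges, (6.16) shows that the selection rule picks the consistent estimator with probability tending to one. Since $r_n=o(n)$, the final projection is harmless.

It remains to treat the other factors in (2.1). The average $(Y_T-Y_0)/T$ has mean $EL_1$ and variance $O(1/T)$. The fourth-cumulant formula gives
$$\operatorname{Var}\sum_{i=1}^n(R_i-ER_i)^2=2\sum_{i,j=1}^n\operatorname{Cov}(R_i,R_j)^2+\lambda EZ^4\int\Big(\sum_{i=1}^nH_i^2\Big)^2\le CT.$$
Thus $T^{-1}\sum_{i=1}^nR_i^2=\gamma(\delta)\operatorname{Var}L_1+o_P(1)$. Since $\gamma$ is continuous and positive on $[0,1]$, part (i) follows. ∎

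### 6.4 The proof of Theorem 2

In each regime $d_n\asymp1/r_n$, so the lemmas apply at $\delta=\tau d_n$. All estimates under the null hypothesis below are locally uniform in $\sigma$.

**Regime 1.** Here $q_n\delta\to0$. By (6.10), we may replace $J^\delta$ by $J^0$. Take the null hypothesis with $\sigma_n^2=(1-\delta)\sigma^2$, and reveal $J^0$. By Lemma 1 and (F1), the problem reduces to testing $N(0,\mathrm{Id})$ against $N(0,\mathrm{Id}+\varrho B)$, where $\varrho=\delta/(2(1-\delta))$ and $\sqrt n\varrho\to\tau$.

The eigenvalues of $B$ are bounded by 2 in absolute value, and their squares sum to $2(n-1)$. After diagonalization, Lyapunov's theorem shows that the log-likelihood ratio converges under the null to $N(-\tau^2/2,\tau^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the envelope.

For Test 1, note that $n\le\Delta^{-2}$, so $\max_i|G_i|\le2\hat w$ with probability tending to one. Then $R_i^*=G_i$ except at $O_P(T)$ indices. Replacing $R^*$ by $G$ changes each sum in the test by $O_P(T\Delta\ell)=o_P(\sqrt n\Delta)$.

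By (F4), $\sum G_iG_{i+1}/(\sigma^2\Delta\sqrt n)$ converges to $N(0,1)$ under the null and to $N(\tau,1)$ under the alternative. The mean $b\Delta$ is negligible because $\sqrt n\Delta\to0$. Since $\sum G_i^2/(n\sigma^2\Delta)\to1$ in probability, Test 1 has the stated level and power.

In Regimes 2 and 3, (6.1) gives $\sqrt n\delta\to0$. By (6.9) and Lemma 2, it suffices for part (i) to bound the power of tests of $\Pi_0$ against $\Pi_\delta$.

**Regime 2.** Given the parents, $\Pi_\delta$ is obtained from $\Pi_0$ by adding independent points with intensities $\delta h_im$. By (6.11) and (F2), omitting those with $|v|>z_n$ costs $O(T\delta)=o(1)$. The number of the other added points is conditionally Poisson, with mean at most
$$\delta\sum_{i=1}^n(S_i^++S_i^-)\,\{\log(1+1/A)+C\}.$$
This bound tends to $\tau$ in probability, because the sum has mean $\lambda T$ and variance $O(T)$. So with conditional probability at least $e^{-\tau}-o_P(1)$, nothing is added. Every test of asymptotic level $\alpha$ therefore accepts with probability at least $(1-\alpha)e^{-\tau}-o(1)$.

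Under the null, the returns are independent. The probability that Test 2 finds a qualifying pair is at most
$$Cn\Delta(\Delta^{3/2}+\Delta y_n)\le C\{A+1/\log(1/A)\}\to0.$$

Under the alternative, count the jumps in intervals $n_0+2,\dots,n-1$ with $|u|>2\Delta^{1/4}$ and $2w<|v|<y_n/2$. By (6.4), their number is Poisson with mean
$$(1+o(1))\lambda T\delta\,\Big\{\log\frac{\min(y_n,1)}w+O(1)\Big\}\to\tau.$$
Indeed, $y_n/w\asymp1/(A\log(1/A))$. If $y_n>1$, then $y_n\le\ell^2$, so taking the minimum changes a logarithm of order $\ell$ by only $O(\log\ell)$.

The probability that a counted jump has another jump in its own or an adjacent interval is $O(\Delta)$. The two Gaussian terms at the first counted jump are $O_P(\sqrt\Delta)=o_P(w)$. Hence a qualifying pair occurs with probability at least $1-e^{-\tau}-o(1)$. With its randomization, Test 2 attains the envelope.

**Regime 3.** Put $V_k=\delta^k\sum_{i=1}^n\int h_i^km$. The sum $\sum_{i,\pm}(S_i^\pm)^2$ has mean $(1+o(1))\lambda T\int g/a$ and variance $O(T)$. Also
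$$\int_{w'}^\infty\frac{g(\pm v)}{g(0)(1-a(v))v^2}\,dv\sim\frac1{(1-\varepsilon)^2w}.$$
It follows from (6.5) that
$$V_2\stackrel P\to\tau_\varepsilon^2:=\frac{\tau^2}{(1-\varepsilon)^2}\int\frac ga,\qquad V_3=O_P\Big(\frac{T\delta^3}{(\Delta w)^2}\Big)=O_P(A^{-1/2}).$$
The log-likelihood ratio of $\Pi_\delta$ to $\Pi_0$ is
$$\sum_{i=1}^n\Big\{\int\log(1+\delta h_i)\,d\mathcal N_i-\delta\int h_im\Big\}.$$
Under $\Pi_0$ and given the parents, its mean is $-V_2/2+O(V_3)$ and its variance is $V_2+O(V_3)$. Its Lévy measure has third absolute moment at most $V_3$. Expanding its characteristic function shows that it converges to $N(-\tau_\varepsilon^2/2,\tau_\varepsilon^2)$. As in Regime 1, the limiting power is at most $\Phi(\tau_\varepsilon-z_\alpha)$. Since $\int g/a=1+O(\varepsilon)$, letting $\varepsilon\to0$ gives the envelope.

For Test 3, we have $T\delta=O(\sqrt A)=o(A)$. Under both hypotheses, Lemma 4 gives
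$$s_n^2\sim\lambda^2g(0)T\Delta w=(\lambda Td_n)^2\to\infty.$$
The $F_i$ are bounded by one and 2-dependent. So (F4) applies, and Chebyshev's inequality gives $\sum F_i^2/s_n^2\to1$ in probability. Thus $\hat C/s_n$ converges to $N(0,1)$ under the null and to $N(\tau,1)$ under the alternative, which gives the level and power of Test 3. Finally, $NId_n/s_n\to1$ in probability, which gives the limit law of $\hat\delta_2$. ∎
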